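# Local descent for the p-median problem can be as slow as complete enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

For all $2\le p\le n/2$ we construct a $p$-median instance with $n$ facilities and polynomially many customers on which local descent makes $\binom np/n^{O(1)}$ steps. This is optimal up to the polynomial factor. The bound holds from almost every starting solution and under every pivoting rule, for the Swap neighborhood and for the Lin–Kernighan and Fiduccia–Mattheyses neighborhoods of any depth. We also study the number $m$ of customers. For Swap and $p=\lfloor\alpha n\rfloor$ with fixed $0<\alpha\le1/2$, all pivoting rules can be forced to make $\binom np^{1-o(1)}$ steps if and only if $m/n\to\infty$.

**Keywords:** Local descent, lower bounds, pivoting rules, pseudo-Boolean functions.

## 1 Introduction

An instance of the $p$-median problem consists of a set $I$ of $n$ facilities, a set $J$ of $m$ customers, and costs $g_{ij}\ge0$. A solution opens a set $S\subset I$ of $p$ facilities, closes the others, and pays
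$$F(S)=\sum_{j\in J}\min_{i\in S}g_{ij}.$$
There are $N=\binom np$ solutions, so every descent has fewer than $N$ steps.

Alekseeva, Kochetov and Plyasunov [2, Theorem 3] show that local descent with five natural neighborhoods is exponential in the worst case under all pivoting rules. Their theorem gives no rate of growth and concerns a specially chosen start. It leaves open whether descent always beats enumeration substantially, and whether a random start helps.

Explicit bounds for all pivoting rules are known for related problems:

- $\Omega(3^k)$ steps for Max-Cut with $8k+4$ vertices [10];
- $10(2^k-1)$ steps for valued constraints on $8k$ Boolean variables [8];
- $2^{k+3}-7$ steps for valued constraints on $2k+1$ five-valued variables [6].

These constructions aim at sparse instances, and their lengths grow more slowly than the fourth root of the number of solutions. Longer descents come from long induced paths in the cube [1, 7], but the resulting objective functions are not presented as polynomial-size instances of such problems.

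We prove that the trivial bound $N$ is attained up to a polynomial factor, even from a random start. To our knowledge, no such result was known for the $p$-median problem or for the problems above. We also prove that for Swap and $p$ proportional to $n$ this cannot happen on square matrices.

Section 2 recalls the neighborhoods, and Section 3 states the main theorem. Sections 4–6 contain its proof. Section 7 treats the number of customers, and Section 8 lists open questions.

## 2 Neighborhoods

A *swap* replaces $S$ by $S-i+i'$, where $i\in S$ and $i'\notin S$. The two solutions are then *adjacent*. The neighborhood $Swap(S)$ consists of the solutions adjacent to $S$.

The other neighborhoods of [2] are defined by a chain $S=S^0,S^1,\dots,S^k$ of swaps, where $1\le k\le n-p$ is the *depth*. A facility removed during the chain may not be inserted again. Other insertions are *admissible*.

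- In the Lin–Kernighan chain, each step is the best admissible swap, even if it increases the cost.
- In the Fiduccia–Mattheyses chain, each step removes a facility $i$ minimizing $F(S^\tau-i)$ and then makes the best admissible insertion.

The neighborhoods $LK(S)$ and $FM(S)$ consist of $S^1,\dots,S^k$. For $k=1$ they are called $LK_1$ and $FM_1$. Ties are broken arbitrarily.

The *standard local descent* moves to a strictly better neighbor as long as one exists. The *pivoting rule* chooses that neighbor.

## 3 The worst case complexity

**Theorem 1.** *Let $2\le p\le n/2$. In time $n^{O(1)}$ one can construct an instance with $n$ facilities, $n^{O(1)}$ customers and integer costs that has the following property. From all but at most $N/n^3$ starting solutions, the standard local descent makes at least $\lfloor N/n^{400}\rfloor$ steps. This holds for Swap, for LK and FM of every depth, and for all tie-breaking and pivoting rules.*

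All exponents are absolute constants. We have not optimized them, so the result is asymptotic. It gives $2^n/n^{O(1)}$ steps for $p=n/2$ and $\Omega(n^{p-400})$ steps for fixed $p>400$. Adding the largest cost to all entries makes the instance metric and changes no comparison.

The instance makes the descent run a program that lists subsets. Nearly all facilities hold the current subset, so there is no room for a second copy. A checksum protects the subset against single swaps. Long chains could defeat the checksum, but we force a chain that leaves the program to close a facility needed throughout the program. The chain cannot reopen it.

Several ingredients are borrowed. The polynomial form of $F$ is classical [3]. The checksum is that of constant weight codes [5]. Two alternating registers are a standard device in PLS reductions [9, 12]. Leading other solutions to the beginning of a long path is an idea from [7].

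## 4 Pseudo-Boolean functions

Put $y_i=1$ if facility $i$ is closed and $y_i=0$ otherwise. Write $y_A=\prod_{i\in A}y_i$. A function is *sparse* if it is given by a multilinear polynomial in $y$ with $n^{O(1)}$ monomials and integer coefficients of $n^{O(1)}$ bits. Sums and products of a bounded number of sparse functions are sparse.

The FM chain also evaluates sets of size $p-1$. We first show that the costs on the two sizes can be prescribed independently.

**Lemma 1.** *Let $p\ge2$. Given sparse $f$ and $\psi$, one can construct in polynomial time an instance in which $F-f$ is constant on $p$-sets and $F-\psi$ is constant on $(p-1)$-sets.*

*Proof.* Let $u=\sum_i y_i$ and $q=n-p$. The polynomial $P=f+(u-q)(\psi-f)$ equals $f$ on $p$-sets and $\psi$ on $(p-1)$-sets. We eliminate its negative coefficients.

For $A\subset I$ and $\kappa=q-|A|$, the function
$$E_A=\tfrac12\,y_A(u-q)(u-q-1)=y_A\Big(\sum_{\{i,j\}\subset I\setminus A}y_iy_j-\kappa\sum_{i\notin A}y_i+\tfrac12\kappa(\kappa+1)\Big)$$
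vanishes on sets of both sizes. Only the middle sum can have negative coefficients, and these are at least $-n$.

Let $A=\{a_1,\dots,a_r\}$ with $r\ge2$, and put $A_t=\{a_1,\dots,a_t\}$. Consider
$$-y_A+\sum_{t=0}^{r-2}n^{r-2-t}E_{A_t}+q\,n^{r-2}u. \tag{1}$$
The term $t=r-2$ cancels $-y_A$. For $t\ge1$, each possibly negative monomial $y_{A_t}y_i$ of $E_{A_t}$ occurs with coefficient 1 in $E_{A_{t-1}}$, whose multiplier is $n$ times larger. The last term of (1) cancels the negative part for $t=0$. Thus (1) has $O(n^3)$ monomials, all with nonnegative coefficients. It differs from $-y_A$ by a constant on each of the two sizes. For $r=1$ use $u-y_A$.

After these replacements and removal of the constant term, $P$ is a sum of terms $a\,y_A$ with $a>0$. Each is the cost of a customer who pays 0 at the facilities of $A$ and $a$ elsewhere. ∎

## 5 Enumeration by swaps

**Parameters.** Let $h=\lfloor n/p\rfloor\ge2$, and let $d$ be the least integer with $h^d\ge n^4$. Then $2^d\le h^d<n^5$. If $p<20d$, then $N\le(en/p)^p\le h^{4p}<n^{400}$ and there is nothing to prove. So assume $p\ge20d$, and put $w=2d$.

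We reserve a set $Y$ of control facilities. It consists of two *registers* $Q_0,Q_1$ of $wh$ facilities each, two *pairs* of facilities, and $d+1$ *flags*. The other $\ell=n-|Y|$ facilities are the *data*, numbered $0,\dots,\ell-1$. Their *word* has a one at each open position.

The *quota* of open facilities is $w$ for a register, 1 for a pair, $d+1$ for the flags, and $p'=p-5d-3$ for the data. So $Y$ is meant to contain at most $8d$ open facilities and $4d(h-1)+2\le6d(h-1)$ closed ones. Since $n-p\ge p(h-1)$, we have $p'\ge p/2$ and $\ell-p'\ge(n-p)/2$.

Pass from $\binom{\ell}{p'}$ to $\binom np$ by adding these facilities one at a time. A closed one multiplies the binomial coefficient by at most $1+2/(h-1)$, and an open one by at most $2n/p\le h^3$. Hence
$$N\le e^{12d}h^{24d}\binom{\ell}{p'}\le n^{210}\binom{\ell}{p'}. \tag{2}$$

**The program.** We use the classical method of listing the words $x$ with $p'$ ones in increasing order of $\sum 2^ix_i$. The instructions are $\mathrm{Seek}(b)$ for $1\le b\le\ell$ and $\mathrm{Pack}(b,t)$ for $1\le t\le b<\ell$.

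- $\mathrm{Seek}(b)$, $b<\ell$: if $(x_{b-1},x_b)=(1,0)$, exchange these bits and go to $\mathrm{Pack}(b,1)$. Otherwise go to $\mathrm{Seek}(b+1)$.
- $\mathrm{Pack}(b,t)$, $t<b$: if $(x_{t-1},x_t)=(0,1)$, exchange these bits and go to $\mathrm{Pack}(b,1)$. Otherwise go to $\mathrm{Pack}(b,t+1)$.
- $\mathrm{Pack}(b,b)$: go to $\mathrm{Seek}(1)$.
- $\mathrm{Seek}(\ell)$: halt.

A *state* $c$ is an instruction together with a number $r\in\{0,\dots,n^2-1\}$. An exchange changes $r$ by $+1$ in Seek and by $-1$ in Pack, modulo $n^2$. There are at most $n^4$ states. The next state $\mathrm{next}(c,x)$ depends on at most two bits of $x$, whose positions are determined by $c$.

The *checksum* of $x$ is $\sigma(x)=\sum ix_i$. Every swap within the data changes it. A configuration $(c,x)$ is *legal* if $r=\sigma(x)$ and, in addition, $x_0\le\dots\le x_{b-1}$ for $\mathrm{Seek}(b)$ and $x_0\ge\dots\ge x_{t-1}$ for $\mathrm{Pack}(b,t)$. Transitions preserve legality. Let $V_c(x)$ be $(r-\sigma(x))^2$ plus the number of violated inequalities between consecutive bits. This quadratic function vanishes exactly on legal configurations.

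The *rank* of a legal configuration is a position in the list of words, counted from 0. For Seek it is the position of $x$. For $\mathrm{Pack}(b,t)$ it is the position of $x$ with its first $b$ bits sorted in nonincreasing order.

An exchange in Seek raises the rank by exactly one. Indeed, among words with the same bits above position $b$, it passes from the largest with $x_b=0$ to the smallest with $x_b=1$. All other transitions preserve the rank. A legal halting configuration has rank $\binom{\ell}{p'}-1$.

We also need a linear measure of progress. Number the states from 0, putting the Pack states first, by decreasing $r$ and then increasing $t$. The Seek states follow, by increasing $b$. Put
$$\Phi(c,x)=n^4\sum_{i\ge b(c)}2^ix_i+\mathrm{number}(c),$$
where $b(c)=b$ for $\mathrm{Pack}(b,t)$ and $b(c)=0$ for Seek. An exchange in Seek increases the sum. Every other legal transition increases the number of the state and does not decrease the sum. So $\Phi$ increases by at least 1 in each legal transition.

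**The encoding.** Split each register into $w$ groups of $h$ facilities. The *codeword* of a state lists each of the $d$ base-$h$ digits of its number twice, by opening one facility per group. Distinct codewords are at least two swaps apart.

There are four ways to open one facility in each pair. We call them *phases* $0,1,2,3$, numbered cyclically so that consecutive phases are one swap apart.

A solution is *working* if all quotas are met and, for some $a\in\{0,1\}$, one of the following holds.

- The phase is $2a$, the register $Q_a$ holds the codeword of $c$, and $(c,x)$ is legal, where $x$ is the data word. The other register is *free*: any $w$ of its facilities may be open.
- The phase is $2a+1$, and $Q_a,Q_{1-a}$ hold the codewords of $c,c'$. The data word is $x$ or $x'$ for some legal transition $(c,x)\to(c',x')$.

In the second case $c$ and $c'$ determine whether there is an exchange, and if so its positions and their old values. Thus $(c,x)$ is unique in both cases. It defines the rank of the solution, and the solution is *halting* if $c$ halts.

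**Lemma 2.** *The ranks of adjacent working solutions differ by at most one.*

*Proof.* Because of the quotas, the swap stays within a register, a pair, or the data.

A swap in a register is possible only in the free one, and it preserves $(c,x)$.

A swap in the data changes the checksum. So the phase is odd, the transition makes an exchange, and one word has the old checksum while the other has the new one. The words then differ at both exchanged positions. Hence the swap is this exchange, and $(c,x)$ is preserved.

A swap in a pair joins an odd phase, with transition $(c,x)\to(c',x')$, to an even phase with state $c$ or $c'$. The checksum forces the configuration in the even phase to be $(c,x)$ or $(c',x')$, respectively. ∎

Define the *time* $T$ of a working solution as $(w+3)\Phi(c,x)$ with the following correction. In an even phase, subtract the number of facilities of the codeword of $\mathrm{next}(c,x)$ missing from the free register. Subtract nothing if $c$ halts. In an odd phase, add 1 if the data word is $x$ and add 2 otherwise.

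Now let $R$ be a $(p-1)$-set that meets all quotas except that one register, one pair, or the data is short by one. We define a *suggested insertion* $\iota(R)\notin R$ in three cases.

1. A pair is empty. Its two completions give consecutive phases, and we suggest the later one.
2. The phase is even, the free register is short, and the other register holds a nonhalting state $c$. We suggest the first missing facility of the codeword of $\mathrm{next}(c,x)$.
3. The phase is odd, the data are short, and the registers describe a transition with an exchange. We suggest the position that this exchange opens, provided it is closed in $R$.

For all other $(p-1)$-sets, $\iota$ is undefined.

**Lemma 3.** *Every nonhalting working solution $S$ contains a facility $i$ such that $S-i+\iota(S-i)$ is working and has larger time.*

*Proof.* In an even phase, remove a facility of the free register that is outside the required codeword. If there is none, advance the phase. In an odd phase, perform the exchange if the data word is not yet $x'$. Each of these moves adds 1 to $T$.

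In the remaining case, advance the phase. The time changes from at most $(w+3)\Phi(c,x)+2$ to at least $(w+3)(\Phi(c,x)+1)-w$, which is larger. All these moves use the suggested insertion. ∎

## 6 The hard instance

**Sparse functions.** Since $|Y|\le(5d+3)h$, there are at most $(eh)^{5d+3}=n^{O(1)}$ sets $A\subset Y$ with $|A|\le5d+3$. The indicator of $S\cap Y=A$ is $y_{Y\setminus A}\prod_{i\in A}(1-y_i)$ and has $2^{|A|}=n^{O(1)}$ monomials. This gives a criterion:

$(*)$ *Suppose that for each such $A$ a function is a polynomial of bounded degree in the data bits, with integer coefficients of $n^{O(1)}$ bits. If it takes a single value of $n^{O(1)}$ bits for all larger $A$, then it is sparse.*

Given $A$, the time $T$ is at most quadratic in the data. We extend it by the same formulas, and by 0 when $A$ is not the control part of a working solution. By $(*)$, it is sparse.

There is also a sparse integer function $V\ge0$ that vanishes exactly on the working solutions. Put $V=1$ if $A$ is not the control part of a working solution. Otherwise let $x$ be the data word. In an even phase put $V=V_c(x)$. In an odd phase put
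$$V=U(x)\,U(\bar x),\qquad U(x)=V_c(x)+[\mathrm{next}(c,x)\ne c'].$$
Here $\bar x$ is $x$ with the two bits exchanged by the transition from $c$ to $c'$, and $\bar x=x$ if there is no exchange.

**Costs of solutions.** Fix a working solution $S_0$ of rank 0, and put $\delta(S)=|S_0\setminus S|$. Distinguish one flag $z$. Choose an integer $K>\max|T|$ of polynomial length. We divide the solutions into four classes.

| Class | Condition | $f(S)$ |
|---|---|---|
| working | as in Section 5 | $-T(S)$ |
| funnel | at least two flags are closed; or one flag is closed, it is not $z$, and $\delta(S)=1$ | $K+\delta(S)$ |
| barrier | any other solution with one closed flag | $K+n$ |
| broken | all flags are open and $V(S)\ge1$ | $-T(S)+(2K+n)V(S)$ |

Every solution in a row is strictly cheaper than every solution in a later row. We call working and funnel solutions *good*, and give funnel solutions rank 0.

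The function $f$ is sparse. The first and last rows share one formula, and any function of the flags has at most $2^{d+1}$ monomials. There are at most $n^2$ funnel solutions with $\delta=1$, and the indicator of a single solution $S$ is $y_{I\setminus S}$.

**Costs of $(p-1)$-sets.** Choose an integer $\Lambda>\max|f|$ of polynomial length, and put
$$\psi(R)=\begin{cases}
f(R+\iota(R)) & \text{if all flags are open and }\iota(R)\text{ is defined},\\
\Lambda & \text{if all flags are open and }\iota(R)\text{ is undefined},\\
\Lambda\,(1-2V(R+z)) & \text{if }z\text{ is the only closed flag},\\
\Lambda+\delta(R) & \text{otherwise.}
\end{cases}$$
Given $R\cap Y$, the suggestion depends on at most two data bits. So the first two cases together are sparse by $(*)$. The other two formulas are sparse, and they are selected by the flags alone. All these polynomials can be written down in polynomial time. Our instance is obtained from $f$ and $\psi$ by Lemma 1.

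**Lemma 4.**

(a) *At a funnel solution $S$, FM removes a facility outside $S_0$. After any such removal, some insertion from $S_0\setminus S$ gives a solution better than $S$.*

(b) *At a nonhalting working solution, the first FM step is improving.*

(c) *At a broken solution, FM removes $z$.*

*Proof.* (a) Every $S-i$ falls under the last case of $\psi$, which is minimized exactly when $i\notin S_0$. If $\delta(S)\ge3$, insert a missing facility of $S_0$ so that at least two flags stay closed. If $\delta(S)=2$, both missing facilities are flags. Insert $z$ if it is one of them, and either one otherwise. In these cases we obtain a funnel solution with smaller $\delta$. If $\delta(S)=1$, we obtain $S_0$.

(b) By Lemma 3, the removed facility $i$ satisfies $\psi(S-i)<f(S)<\Lambda$. Since $V(S)=0$, only the first case of $\psi$ allows this. Thus $f(S-i+\iota(S-i))<f(S)$. In particular $\iota(S-i)\ne i$, so this insertion is admissible.

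(c) We have $\psi(S-z)\le-\Lambda$, whereas every other removal gives a value above $-\Lambda$. ∎

**Lemma 5.** *Let $S$ be good, and let $S'$ be a better neighbor in Swap, LK or FM. Then $S'$ is good, and its rank exceeds that of $S$ by at most $n$.*

*Proof.* The order of the classes shows that $S'$ is good. We may assume that it is working.

A funnel solution adjacent to a working one has one closed flag, and therefore $\delta=1$. The swap opens this flag, so the working solution is equal or adjacent to $S_0$. Together with Lemma 2, this shows that the ranks of any two adjacent good solutions differ by at most one. This settles Swap.

Now let $S'=S^t$ in an LK or FM chain. Since $t\le n$, it suffices to prove that $S^0,\dots,S^t$ are all good. All flags are open in $S^t$, and removed facilities do not return. Hence no flag is removed in the first $t$ steps.

Suppose the chain is at a funnel solution and has removed no facility of $S_0$. The improving insertion of Lemma 4(a) is admissible, so the next step of either chain is improving. If it leads to another funnel solution, then $\delta$ decreases, and the removed facility was again outside $S_0$. By induction, only funnel solutions precede the first working solution of the chain.

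From there up to $S^t$ all flags are open, so each solution is working or broken. In an FM chain, a broken solution would be followed by the removal of $z$, by Lemma 4(c). This is impossible. In an LK chain, consider a step from $S^\tau$ that inserts $i'$. The barrier solution $S^\tau-z+i'$ is an admissible alternative, and it is cheaper than every broken solution. So $S^{\tau+1}$ is not broken. ∎

*Proof of Theorem 1.* A solution outside the funnel has at least $d$ open flags. The fraction of such solutions is at most
$$(d+1)(p/n)^d\le(d+1)h^{-d}\le n^{-3}.$$

Start at any funnel solution. By Lemma 5, the descent visits only good solutions. By Lemma 4, the first FM step improves every good solution that is not halting. The best swap, which is the first LK step, then improves it too. So with each neighborhood the descent can stop only at rank $\binom{\ell}{p'}-1$.

By Lemma 5 and (2), this takes at least $(N/n^{210}-1)/n$ steps. That is at least $N/n^{400}$ when $N\ge n^{400}$. For smaller $N$ the claimed bound is zero. ∎

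## 7 Pivoting rules and the number of customers

The experiments in [2] use square matrices. For such matrices and $p$ proportional to $n$, a suitable pivoting rule beats enumeration by an exponential factor. The proof adapts the greedy restrictions used in exact satisfiability algorithms [11, 4].

**Theorem 2.** *Let $\alpha=p/n\le1/2$ and $m\ge n$. There is a polynomial-time pivoting rule for Swap under which every descent has at most*
$$2(n+1)^2\,N\exp\Big(-\frac{\alpha^5n^2}{100\,m}\Big)$$
*steps.*

*Proof.* Put $t=\lfloor\alpha^3n^2/(50m)\rfloor$. If $t<2$, the bound exceeds $N$, so let $t\ge2$. We build a decision tree that fixes facilities as open or closed until $t$ remain undecided. For the analysis, each facility is open independently with probability $\alpha$.

Each customer orders the facilities by cost, with ties fixed in advance. Its *list* consists of the undecided facilities before its first open one, or of all undecided facilities if none is open. The customer is *active* if its list has at least two members. At a leaf with no active customer, $F$ is an affine function of the undecided variables. We call such a leaf *affine*.

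Give the pair at positions $a<b$ of a list the weight $(1-\alpha)^{b-2}$. Let $W$ be the total weight over all lists. A list has weight at most $\alpha^{-2}$, and an active one has weight at least 1. Its weight is monotone in its length, and lists never become longer. So $W$ never increases.

Suppose we fix facility $i$. The pairs containing $i$ disappear. Every other pair keeps its expected weight. Indeed, if $i$ precedes its second member, the pair survives with probability $1-\alpha$, and its weight is then divided by $1-\alpha$. Otherwise it is unaffected. So with $s$ undecided facilities, some choice of $i$ decreases $W$ by at least $2W/s$ in expectation. The first stage of the tree takes the first such $i$, for $s=n,\dots,2t+1$.

Let $\xi_s$ be the relative decrease of $W$, with $\xi_s=1$ if $W=0$. Put $\eta_s=\min\{\xi_s,2/(\alpha s)\}$. Both outcomes have probability at least $\alpha$, so the conditional expectation of $\eta_s$ is still at least $2/s$. The squares of the ranges of the $\eta_s$ sum to at most $2/(\alpha^2t)$. By the Azuma–Hoeffding inequality, $\sum\eta_s\ge\sum 2/s-1$ except with probability $e^{-\alpha^2t}$. In that case the first stage ends with
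$$W\le\frac{e\,m}{\alpha^2}\Big(\frac{2t+1}{n+1}\Big)^2\le\frac{25\,mt^2}{\alpha^2n^2}\le\frac{\alpha t}2 .$$

The second stage fixes $t$ more facilities. It takes the first facility in the list of the first active customer, or the first undecided facility if no customer is active. While active customers remain, each opening deactivates one. By Hoeffding's inequality, fewer than $\alpha t/2$ openings occur with probability at most $\theta=e^{-\alpha^2t/2}$. So the leaves that are not affine have total probability at most $2\theta$.

All solutions have the same probability $\pi$. We have $N\pi\ge1/(n+1)$, since $p$ is the mode of the binomial distribution. Thus at most $2(n+1)N\theta$ solutions lie in leaves that are not affine. A leaf containing a solution has probability at least $\pi(1-\alpha)^{-t}\ge\pi/\theta$. So there are at most $(n+1)N\theta$ such leaves.

The pivoting rule finds the leaf of the current solution by following one branch of the tree. It takes the best improving swap inside this leaf if there is one, and any improving swap otherwise.

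In an affine leaf, such a swap inserts the undecided closed facility with the smallest coefficient, and later swaps inside the leaf never remove it. The minimum over the leaf is therefore reached within $t$ swaps. After that the descent cannot return to the leaf. The total number of steps is at most $(t+3)(n+1)N\theta$, which implies the stated bound. ∎

For fixed $\alpha$, Theorem 2 shows that any instance as in Theorem 1 needs $\Omega(n^2/\log n)$ customers. Far fewer suffice to approach the same exponential rate.

**Theorem 3.** *Fix $0<\alpha\le1/2$ and $\varepsilon>0$, and let $p=\lfloor\alpha n\rfloor$. There is a constant $C$ such that, for all large $n$, some instance with at most $Cn$ customers has a start from which every Swap descent makes at least $N^{1-\varepsilon}$ steps.*

*Proof.* Let $b$ be a large constant and $w=\lfloor\alpha b\rfloor$. Apply Theorem 1 with $b-4$ facilities and $w-2$ medians. A descent that always takes the best swap is an induced path in the adjacency graph. So there is an induced path with $2q-1$ vertices, where $q=2^{(H(\alpha)-o(1))b}$ as $b\to\infty$ and $H$ is the binary entropy.

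Take its product with the path $\{1,2\},\{2,3\},\{3,4\}$ on four new facilities. The boundary of the resulting grid is an induced cycle of length $L=4q$ on the $w$-subsets of a $b$-set.

Form $B=\min\{\lfloor p/w\rfloor,\lfloor(n-p)/(b-w)\rfloor\}$ blocks of $b$ facilities. Mark $p-Bw$ of the remaining facilities. Introduce a very heavy monomial $y_i$ for each marked facility, and $y_A$ for each $(b-w+1)$-subset $A$ of a block. A solution avoids these costs exactly when it opens the marked facilities and $w$ facilities in each block.

On such solutions, the indicator of any given contents of two blocks is a single monomial. Hence any sum of nonnegative functions of consecutive blocks can be realized with $O(4^bn)$ customers.

We use such functions to impose the following constraints by large penalties. Block $j$ must occupy a position $u_j\in\mathbb Z_L$ on the cycle. Put $u_{B+1}=0$, and define the integer intervals
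$$D_0=[0,L-4],\quad D_1=\{L-4\},\quad D_2=[L-4,L],\quad D_3=\{L\}.$$
If $u_{j+1}\equiv\rho\pmod4$, then $u_j$ must have a representative $v_j\in D_\rho$. This representative is unique. A solution satisfying all constraints costs $\sum_j(L+1)^j(L-v_j)$. We start with all $u_j=0$, so the descent never violates a constraint.

Suppose some $v_j$ is not the maximum of its interval, and take the least such $j$. Advancing block $j$ by one preserves the constraints, because $\max D_\rho$ belongs modulo $L$ to $D_{(\rho+1)\bmod 4}$. It raises $v_j$ by 1, lowers $v_{j-1}$ by at most $L$, and changes no other $v_i$. So it is improving. Consequently every descent ends with $v_B=L-4$.

Let $U_j$ be the net number of advances of block $j$, with $U_{B+1}=0$. Throughout the descent,
$$U_j=L\lfloor U_{j+1}/4\rfloor+v_j .$$
Indeed, a move of block $j$ changes $U_j$ and $v_j$ equally. A move of block $j+1$ affects the terms on the right only between residues 3 and 0, where their changes cancel.

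It follows that $\lfloor U_j/4\rfloor\ge q\lfloor U_{j+1}/4\rfloor$. At the end, $U_1\ge4(q-1)q^{B-1}\ge q^B$. For large $n$ we have $B\ge(1-O(1/b))\,n/b$ and $N\le2^{H(\alpha)n}$. So $q^B\ge N^{1-\varepsilon}$ if $b$ is large enough. ∎

Customers with zero costs can be added freely, so Theorems 2 and 3 give a threshold.

**Corollary.** *Fix $0<\alpha\le1/2$, and let $p=\lfloor\alpha n\rfloor$ and $m=m(n)$. The length of the shortest Swap descent to a local minimum, maximized over instances and starts, is $N^{1-o(1)}$ if and only if $m/n\to\infty$.*

## 8 Conclusions

For $p\le n/2$, the exponential bound of [2] can be raised to the number of all solutions, up to a polynomial factor, and no further. A random start, a different pivoting rule, or a deeper LK or FM chain does not avoid this. The polynomial average case bounds of [2] therefore depend on the randomness of the objective function, and have no analogue for a random start alone.

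Two questions remain. For $p$ proportional to $n$, the number of customers needed in Theorem 1 lies between $\Omega(n^2/\log n)$ and $n^{O(1)}$, and its order is unknown. It would also be interesting to find the least exponent that can replace 400.

## References

[1] H. L. Abbott, M. Katchalski. On the snake in the box problem. *J. Combin. Theory Ser. B* 45: 13–24, 1988.

[2] E. Alekseeva, Yu. Kochetov, A. Plyasunov. Complexity of local search for the $p$-median problem. Theorem numbers refer to the short version. Extended version: *European J. of Oper. Res.* 191: 736–752, 2008.

[3] V. L. Beresnev, E. Kh. Gimadi, V. T. Dement'ev. *Extremal standardization problems*. Novosibirsk: Nauka, 1978 (in Russian).

[4] R. Chen, R. Santhanam. Improved algorithms for sparse MAX-SAT and MAX-$k$-CSP. *Proceedings of SAT 2015*, pages 33–45. Springer, 2015.

[5] R. L. Graham, N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inform. Theory* 26: 37–43, 1980.

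[6] S. Heimann, H. P. Hoang, S. Hougardy. Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898, 2026.

[7] J. Horn, D. E. Goldberg, K. Deb. Long path problems. *Proceedings of PPSN III*, pages 149–158. Springer, 1994.

[8] A. Kaznatcheev, W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[9] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.* 19: 742–749, 1990.

[10] L. Michel, A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2024.

[11] R. Santhanam. Fighting perebor: new and improved algorithms for formula and QBF satisfiability. *Proceedings of FOCS 2010*, pages 183–192. IEEE, 2010.

[12] A. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20: 56–87, 1991.
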